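# Double descent for unadjusted Langevin in ridge-separable models: The exact shape of the bias curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge-separable posteriors, the bias of the Unadjusted Langevin Algorithm (ULA) has been observed to rise and then fall with the number of data points $N$, in a way that resembles double descent. We compute this curve and locate its peak for diffuse priors. For Gaussian covariates in dimension $d$, with $N/d\to\delta$ and any vanishing step-size $h$, the bias in subspace robust Wasserstein distance is $(\mathcal B+o(1))h\sqrt d$, where $\mathcal B$ is determined by three scalar equations. For Bayesian logistic regression, as the prior becomes flat, $\mathcal B$ diverges at exactly one value of $\delta$: the threshold at which the data stop being linearly separable. For asymmetric strongly convex losses the divergence generically occurs at $N=d$. We find the profile of that peak, and show that to its left $\mathcal B^2$ is a multiple of the variance curve of ridgeless least squares.

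## 1 Introduction

Many Bayesian posteriors in regression and classification can be written as $\pi\propto e^{-V}$, with a *ridge-separable* potential
$$V(x)=\frac\lambda2|x|^2+\sum_{i=1}^N u(\langle a_i,x\rangle),\qquad x\in\mathbb R^d. \tag{1}$$
Here $\lambda>0$ is the prior precision, $a_1,\dots,a_N$ are the data, and $u$ is a convex loss. A common way to sample from $\pi$ is the *Unadjusted Langevin Algorithm (ULA)*
$$\hat X_{k+1}=\hat X_k-h\nabla V(\hat X_k)+\sqrt{2h}\,Z_k,\qquad Z_k\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d), \tag{2}$$
which discretizes the *Langevin dynamics (LD)* $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$. The invariant law $\hat\pi$ of (2) differs from $\pi$. We measure this bias by the distance between the means $m,\hat m$ of $\pi,\hat\pi$, and by the subspace robust Wasserstein metric [PC19]
$$\mathrm{SRW}^2(\mu,\mu')=\inf_{X\sim\mu,\;X'\sim\mu'}\big\|\mathbb E[(X-X')(X-X')^\top]\big\|_{\rm op}.$$
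This metric is at least the distance between the means, and at most $W_2$.

**The bell-shaped bias curve.** Chen, Pedrotti and Whalley [CPW26] plotted $|m-\hat m|$ against $N$ for Bayesian logistic regression and found a bell, with the largest errors at $N\asymp d$. Following [AFDZ23], they noted its resemblance to double descent [HMRT22].

Double descent is a more specific phenomenon than a bump in an error curve. Its peak sits at the *interpolation threshold*, where the model can no longer fit the data exactly, and it becomes infinite when the regularization is removed. We ask whether the discretization error of a sampler really has this structure.

**Existing guarantees and their limitation.** If $\alpha I_d\preceq\nabla^2V\preceq\beta I_d$ and $h\le1/\beta$, then $W_2(\pi,\hat\pi)\le6h\beta\sqrt{d/\alpha}$ [PW26]. The results of [CPW26] improve on this in SRW when $N\ll d$ or $N\gtrsim d^{3/2}$. For $N=d$ they give a lower bound of order $h\sqrt d$ when the data are coordinate vectors, so that $\pi$ is a product measure. For Gaussian data they give numerical evidence.

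All these bounds hold up to constants. They therefore cannot distinguish between different values of $N/d$, and the peak is visible only at that level of precision.

### 1.1 Our contributions

We determine the bias in the proportional regime with its exact constant, and then study that constant.

**Theorem 1 (Informal).** *Consider (1) with Gaussian covariates and a smooth, convex, asymmetric loss. Let $N/d\to\delta$, and let $h\to0$ at any rate. Then both $\mathrm{SRW}(\pi,\hat\pi)$ and $|m-\hat m|$ equal*
$$\big(\mathcal B(\delta,\lambda)+o_{\mathbb P}(1)\big)\,h\sqrt d,$$
*where $\mathcal B$ is given by (11) and is positive unless the loss is quadratic. As $\lambda\to0$, the following holds.*

1. *For logistic regression with any signal strength, $\mathcal B$ diverges at the separability threshold $\delta_*$ and nowhere else. Without signal, $\delta_*=2$.*
2. *For a strongly convex loss without signal, $\mathcal B\to c\sqrt{\delta/(1-\delta)}$ for $\delta<1$, with $c$ explicit. If $c\neq0$, then $\mathcal B\asymp(|1-\delta|+\sqrt\lambda)^{-1/2}$ near $\delta=1$, and there is no other divergence.*

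**Comparison with earlier work.** In fixed dimension, the expansion of the bias in $h$ is classical [TT90], and its first coefficient is written explicitly in [CCNW24]. We need a remainder that is uniform in $d$, and we need to evaluate the coefficient for a posterior with dense interactions.

Scalar equations for the posterior itself go back to [ST03] and [Tal11, Chapter 3]; see [BCPS21, SS26] for regression models. Langevin dynamics in the proportional regime is studied in [FKLLS25]. The threshold $\delta_*$ is due to [Cov65, CS20], and its role in the double descent of the *test error* to [DKT22]. To our knowledge, neither the limit of the sampling bias nor its connection with these thresholds was known.

**Overview of proof techniques.** We first show that, in SRW, running ULA amounts to sampling exactly with the loss $u+\frac h4u''$. The proof changes variables, as in the theory of postprocessed integrators [Vil15], and uses a corrector in the spirit of [PW26, CCLZ26]. The bias is then the response of the posterior mean to a change of loss. We compute it by applying the cavity method to two posteriors built on the same data. Their overlap solves a contractive equation, as for pairs of M-estimators [BK24].

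The resulting formula has in its denominator the stability factor of de Almeida and Thouless [AT78]. We show that this factor vanishes at the interpolation threshold, and that the numerator cannot cancel it.

**Paper organization.** Section 2 reduces the bias to a linear response. Section 3 contains the formal versions of Theorem 1 and their proofs. Appendix A proves the estimates involving the random design, and Appendix B treats the scalar equations.

## 2 Subspace robust Wasserstein bias as a linear response

We write $\sigma(t)=1/(1+e^{-t})$ and $t_-=\max(-t,0)$. We denote the $\ell^4$-norm by $|\cdot|_4$ and integrals by $\mu[f]$. The matrix with rows $a_i$ is $A\in\mathbb R^{N\times d}$.

**Assumption 2.1.**

1. The loss $u\in C^\infty(\mathbb R)$ is bounded below, each of its derivatives of order at least two is bounded, $u''>0$, and $|u''''|\le Cu''$. It is asymmetric, in the sense that $u'(0)\neq0$ and $\int te^{-u(t)-t^2/2v}dt\ne0$ for all $v>0$.
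2. We have $a_i=y_i\tilde a_i$, where the pairs $(\tilde a_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are i.i.d., $\tilde a_i\sim\mathcal N(0,I_d/d)$, and $\mathbb P(y_i=1\mid\tilde a_i)=\sigma(\langle\tilde a_i,x_\star\rangle)$. As $d\to\infty$, $N/d\to\delta\in(0,\infty)$ and $|x_\star|/\sqrt d\to\gamma\in[0,\infty)$.

The loss $u=-\log\sigma$ gives Bayesian logistic regression with signal strength $\gamma$. The scaling in [CPW26, Figure 1] corresponds to $\gamma=0$.

Taking $x_\star=0$ gives centered Gaussian data. This covers the model of [CPW26, Figure 3], where $u(t)=t^2+0.7\sin t$. Indeed, in $\int_0^\infty t\sinh(0.7\sin t)e^{-ct^2}dt$ with $c>1$, the interval $[1,2]$ outweighs $[\pi,\infty)$. Some asymmetry is necessary, since $m=\hat m=0$ for even losses.

By rotational invariance we take $x_\star$ along the first axis. Then $\sqrt d\,a_i=(S_i,z_i)$, where $z_i\sim\mathcal N(0,I_{d-1})$ is independent of $S_i$. The law of $S_i$ converges to that of a variable $S$ with density $2\sigma(\gamma s)$ with respect to $\mathcal N(0,1)$.

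We perturb the loss by setting
$$u_\varepsilon=u+\varepsilon u'',\qquad F(x)=\sum_{i=1}^Nu''(\langle a_i,x\rangle),\qquad V_\varepsilon=V+\varepsilon F,\qquad\pi_\varepsilon\propto e^{-V_\varepsilon}.$$
Fix $\varepsilon_0>0$ such that $u_\varepsilon''\ge u''/2$ for $|\varepsilon|\le\varepsilon_0$, and let $m_\varepsilon$ be the mean of $\pi_\varepsilon$. Throughout, a dot denotes the derivative in $\varepsilon$ at $0$.

The first result holds for deterministic data.

**Theorem 2 (ULA as a change of loss).** *Let $u$ satisfy Assumption 2.1(1), and suppose that $\|A\|_{\rm op}\le L$ and $N\le Ld$. Set $\varrho^2=\sum_i(|a_i|^2-1)^2$. There is $C=C(u,\lambda,L)$ such that, for $h\le1/C$,*
$$\mathrm{SRW}(\hat\pi,\pi_{h/4})\le Ch\big(1+\varrho+\sqrt{hd}\big).$$

We will use the following consequence of the log-Sobolev and Talagrand inequalities [OV00]. If $\rho$ is $\lambda$-strongly log-concave, then
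$$W_2(\mu,\rho)\le\lambda^{-1}\|\nabla\log(d\mu/d\rho)\|_{L^2(\mu)}. \tag{3}$$

*Proof of Theorem 2.* Implicit constants depend on $u,\lambda,L$. From $\nabla^2V_\varepsilon=\lambda I+A^\top\mathrm{diag}(u_\varepsilon''(Ax))A$, we obtain $\beta\lesssim1$ such that
$$\lambda I\preceq\nabla^2V_\varepsilon\preceq\beta I,\qquad\|\nabla^2V_\varepsilon(x)-\nabla^2V_\varepsilon(y)\|_{\rm F}\lesssim|x-y|. \tag{4}$$
Similarly, $|\nabla F|\lesssim\sqrt d$ and $\|\nabla^2F\|_{\rm op}\lesssim1$.

*Step 1: a change of variables.* The map $\mathcal G(x)=x-\frac h2\nabla V(x)$ is a diffeomorphism with $2$-Lipschitz inverse. Define $W$ by $W\circ\mathcal G=V-\frac h4|\nabla V|^2$. Differentiation gives
$$\nabla W\circ\mathcal G=\nabla V,\qquad\nabla^2W\circ\mathcal G=\nabla^2V\big(I-\tfrac h2\nabla^2V\big)^{-1},\qquad\mathcal G^{-1}=\mathrm{id}+\tfrac h2\nabla W.$$
Thus $W$ satisfies (4), with $2\beta$ in place of $\beta$.

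Let $Y$ be a stationary LD for $\rho\propto e^{-W}$, with generator $\mathcal L$ and semigroup $P_t$. Put $\ell=\mathcal L\nabla W=\nabla\Delta W-\nabla^2W\nabla W$. By (4), $|\nabla\Delta W|\lesssim\sqrt d$ and $\rho[|\nabla W|^2]=\rho[\Delta W]\lesssim d$. Hence $\|\ell\|_{L^2(\rho)}\lesssim\sqrt d$.

By Itô's formula, $\tilde X_k=\mathcal G^{-1}(Y_{kh})$ satisfies
$$\tilde X_{k+1}=\tilde X_k-h\nabla V(\tilde X_k)+\sqrt2\int_0^h\big[I+(s-\tfrac h2)\nabla^2W(Y_{kh+s})\big]dB_{kh+s}+\int_0^h(s-\tfrac h2)\,\ell(Y_{kh+s})\,ds.$$
In the stochastic integral, replace the Hessian by $H_k=\nabla^2W(Y_{kh})$. By (4) and $\|Y_s-Y_0\|_{L^2}\lesssim\sqrt{hd}$, the error is a martingale difference of $L^2$-norm $O(h^2\sqrt d)$. Given the past, the new term is centered Gaussian with covariance $2h(I+h^2H_k^2/12)$. It therefore equals $\sqrt{2h}\,Z_k$, with $Z_k$ standard Gaussian and independent of the past, up to a smaller martingale difference.

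The last integral has conditional mean $(P_h\varphi-\varphi)(Y_{kh})$, where
$$\varphi=f(-\mathcal L)\ell,\qquad f(z)=\int_0^h(s-\tfrac h2)\frac{1-e^{-sz}}{1-e^{-hz}}\,ds .$$
Since $|f|\le h^2/4$, we have $\|\varphi\|_{L^2(\rho)}\lesssim h^2\sqrt d$. Consequently $\bar X_k=\tilde X_k-\varphi(Y_{kh})$ satisfies
$$\bar X_{k+1}=\bar X_k-h\nabla V(\tilde X_k)+\sqrt{2h}\,Z_k+N_k,$$
with martingale differences $\|N_k\|_{L^2}\lesssim h^2\sqrt d$.

Drive (2) with the same $Z_k$. As $\mathrm{id}-h\nabla V$ is $(1-\lambda h)$-Lipschitz,
$$\|\bar X_{k+1}-\hat X_{k+1}\|_{L^2}^2\le\big((1-\lambda h)\|\bar X_k-\hat X_k\|_{L^2}+Ch^3\sqrt d\big)^2+Ch^4d.$$
Letting $k\to\infty$ yields
$$W_2(\hat\pi,\mathcal G^{-1}\#\rho)\lesssim h^{3/2}\sqrt d. \tag{5}$$

*Step 2: comparison with the new loss.* Let $\varepsilon=h/4$, $p=\nabla V_\varepsilon(x)$, $H=\nabla^2V_\varepsilon(x)$ and $\mathcal S(x)=x-\varepsilon p$. Evaluate the log-density of $\mathcal S\#\pi_\varepsilon$ with respect to $\rho$ at $\mathcal S(x)$. Its gradient in $x$ is
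$$\varepsilon\nabla(\Delta V_\varepsilon-F)-\nabla\big[\varepsilon\operatorname{Tr}H+\log\det(I-\varepsilon H)\big]+\big[(I-\varepsilon H)\nabla W(\mathcal S(x))-\nabla V(x)\big].$$
The first term is $O(\varepsilon\varrho+\varepsilon^2\sqrt d)$, because $\Delta V_\varepsilon=\lambda d+\sum_i|a_i|^2u_\varepsilon''(\langle a_i,x\rangle)$. The second is $O(\varepsilon^2\sqrt d)$ by (4), since the derivative of the bracket in a unit direction $e$ is $\varepsilon\operatorname{Tr}[(I-(I-\varepsilon H)^{-1})\partial_eH]$.

For the third, note that $\mathcal G(x+\varepsilon p)=\mathcal S(x)+O(\varepsilon^2(|p|+\sqrt d))$. Using $\nabla W\circ\mathcal G=\nabla V$ and a Taylor expansion of $u'$, we get
$$\nabla W(\mathcal S(x))=\nabla V(x)+\varepsilon\nabla^2V(x)p+O\big(\varepsilon^2(|p|+\sqrt d+|Ap|_4^2)\big).$$
The terms of order $\varepsilon$ cancel, so the third term has the size of this remainder. Integration by parts gives $\pi_\varepsilon[|p|^2]\le\beta d$ and $\pi_\varepsilon[\langle a_i,p\rangle^4]\le3\beta^2|a_i|^4$. Since $\mathcal S^{-1}$ is $2$-Lipschitz, (3) gives
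$$W_2(\mathcal S\#\pi_\varepsilon,\rho)\lesssim h\varrho+h^2\sqrt d. \tag{6}$$

*Step 3: conclusion.* The identity $\rho[\nabla W\nabla W^\top]=\rho[\nabla^2W]$ implies $\mathrm{SRW}(\mathcal G^{-1}\#\rho,\rho)\lesssim h$. Likewise $\mathrm{SRW}(\mathcal S\#\pi_\varepsilon,\pi_\varepsilon)\lesssim h$. Adding these bounds to (5) and (6) completes the proof. ∎

We next linearize $\pi_\varepsilon$, uniformly in the dimension. Let $X^\varepsilon$ be the LD for $V_\varepsilon$ started at $0$, with one Brownian motion for all $\varepsilon$, and let $X=X^0$. Then
$$\frac d{dt}\dot X_t=-\nabla^2V(X_t)\dot X_t-\nabla F(X_t),\qquad\dot X_0=0. \tag{7}$$
The following lemma is proved in Appendix A.

**Lemma 2.1.** *Under Assumption 2.1, $\mathbb E\langle a_i,\dot X_t\rangle^4\le C$, uniformly in $d$ and $t$.*

**Proposition 2.1.** *Under Assumption 2.1, there is a function $K$ of the data with $\mathbb EK\le C\sqrt d$ such that, for all $0\le\varepsilon\le\varepsilon_0$,*
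$$|m_\varepsilon-m-\varepsilon\dot m|\le\varepsilon^2K,\qquad\mathrm{SRW}(\pi,\pi_\varepsilon)\le\varepsilon|\dot m|+\varepsilon\sqrt K+\varepsilon^2K.$$

*Proof.* We work conditionally on the data, and set
$$K_t=C(1+\|A\|_{\rm op})^4\int_0^te^{-\lambda(t-s)}\Big(\sqrt N+\big\||A\dot X_s|_4^2\big\|_{L^2}\Big)ds.$$
The process $X+\varepsilon\dot X$ solves the equation of $X^\varepsilon$ up to a drift error of size $C\varepsilon^2\|A\|_{\rm op}(|A\dot X|_4^2+|A\dot X|)$. Since $|A\dot X|\le\sqrt N+|A\dot X|_4^2$, strong convexity gives $\|X^\varepsilon_t-X_t-\varepsilon\dot X_t\|_{L^2}\le\varepsilon^2K_t$.

Let $J_{s,t}$ be the propagator of (7), so that $\|J_{s,t}\|_{\rm op}\le e^{-\lambda(t-s)}$. The Malliavin derivative of $\dot X_t$ at time $r$ is $-\sqrt2\int_r^tJ_{s,t}M_sJ_{r,s}\,ds$, where
$$M_s=\sum_j\big(u'''(\langle a_j,X_s\rangle)\langle a_j,\dot X_s\rangle+u''''(\langle a_j,X_s\rangle)\big)a_ja_j^\top.$$
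We have $\|M_s\|_{\rm op}^2\le C\|A\|_{\rm op}^4(1+|A\dot X_s|_4^2)$. The Gaussian Poincaré inequality therefore gives
$$\|\mathrm{Cov}(\dot X_t)\|_{\rm op}\le2\int_0^t(t-r)e^{-2\lambda(t-r)}\int_r^t\mathbb E\|M_s\|_{\rm op}^2\,ds\,dr\le K_t.$$

Set $K=\liminf_{t\to\infty}K_t$. Averaging over the data, Lemma 2.1 and Fatou's lemma give $\mathbb EK\le C\sqrt d$. For fixed data, let $t\to\infty$ along a sequence on which $K_t\to K$ and the bounded vectors $\mathbb E\dot X_t$ converge. We obtain both inequalities with this limit in place of $\dot m$. The first inequality identifies the limit as $\dot m$. ∎

## 3 Main results for the proportional regime

### 3.1 The limiting curve: $N/d\to\delta$

For $\omega\in\mathbb R$ and $v>0$, consider the probability measure
$$\nu=\nu_{\omega,v}\propto\exp\big(-u(t)-(t-\omega)^2/2v\big)\,dt,$$
and define
$$\psi(\omega,v)=\nu[t]-\omega=-v\,\nu[u'],\qquad k=-\partial_\omega\psi=1-\frac{\mathrm{Var}_\nu(t)}v,\qquad\zeta=-\mathrm{Cov}_\nu(t,u'').$$
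Note that $\zeta$ is the derivative of $\psi$ when $u$ is replaced by $u_\varepsilon$. With $\bar\beta=\sup u''$, the Brascamp–Lieb and Cramér–Rao inequalities give $0<k\le\bar\beta v/(1+\bar\beta v)$.

Let $G\sim\mathcal N(0,1)$ be independent of $S$. We have $\psi/v=\partial_\omega\log\mathbb Ee^{-u(\omega+\sqrt vG)}$. By the heat equation, this function is smooth in $(\omega,v,\varepsilon)$ up to $v=0$. Its derivatives are polynomials in $\nu$-moments of derivatives of $u$, so they grow polynomially in $\omega$ for bounded $v$. This justifies the differentiations under expectations below.

The posterior is described by the following equations in $\theta\in\mathbb R$, $R\ge0$ and $v>0$, where all functions are evaluated at $\omega=\theta S+RG$:
$$\lambda v\theta=\delta\,\mathbb E[S\psi],\qquad R^2=\delta\,\mathbb E[\psi^2],\qquad\lambda v+\delta\,\mathbb E[k]=1. \tag{8}$$
Here $\theta$ and $R$ represent the components of $m/\sqrt d$ along and orthogonal to the signal, and $v$ represents the average posterior variance. We set $D=1-\delta\,\mathbb E[k^2]$. The next lemma is proved in Appendix B.

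**Lemma 3.1.** *Let $u$ satisfy Assumption 2.1(1).*

*(a) For $\lambda\ge0$, every solution of (8) has $R>0$, $v\ge1/(\lambda+\delta\bar\beta)$, $D>\lambda v$ and an invertible Jacobian. It satisfies*
$$\delta\,\mathbb E[G\psi]=-R(1-\lambda v),\qquad\delta\,\mathbb E[\psi\cdot(\omega+\psi)]=\lambda v(\theta^2+R^2). \tag{9}$$

*(b) For $\lambda>0$ and small $|\varepsilon|$, the system for $u_\varepsilon$ has a unique solution $(\theta_\varepsilon,R_\varepsilon,v_\varepsilon)$, which is smooth in $\varepsilon$.*

*(c) Set $\Psi_\varepsilon=\psi_\varepsilon(\theta_\varepsilon S+R_\varepsilon G,v_\varepsilon)$ and $\eta=\dot v/v$, so that*
$$\dot\Psi=\zeta+\chi,\qquad\chi=-k\cdot(\dot\theta S+\dot RG)+\eta v\,\partial_v\psi.$$
*Let $e_0=\delta\mathbb E[S\zeta]$, $e_1=\delta\mathbb E[\psi\zeta]/R$ and $e_2=\delta\mathbb E[G\zeta]$. Then $\delta\mathbb E[\chi^2]\ge(\dot R-e_1)^2$, and*
$$\delta\mathbb E[\chi^2]-\dot R^2+\lambda v\Big(\dot\theta^2+\dot R^2+\frac{v\eta^2}2\Big)\le\dot\theta e_0+\dot Re_2+\eta\Big(\frac{ve_2}{2R}-Re_1\Big). \tag{10}$$

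We can now define the bias curve:
$$\mathcal B(\delta,\lambda)=\frac14\left(\dot\theta^2+\dot R^2+\frac{\delta\,\mathbb E\big[(\dot\Psi-\dot R\psi/R)^2\big]}{1-\delta\,\mathbb E[k^2]}\right)^{1/2}. \tag{11}$$
Since $\delta\mathbb E[\psi\dot\Psi]=R\dot R$, the numerator also equals $\delta\mathbb E[\dot\Psi^2]-\dot R^2$.

**Theorem 3.** *Let Assumption 2.1 hold and fix $\lambda>0$. For every sequence of step-sizes $h=h_d\to0$,*
$$\frac{\mathrm{SRW}(\pi,\hat\pi)}{h\sqrt d}\to\mathcal B(\delta,\lambda)\qquad\text{and}\qquad\frac{|m-\hat m|}{h\sqrt d}\to\mathcal B(\delta,\lambda)\qquad\text{in probability.}$$

The following properties of the curve are proved in Appendix B.

**Proposition 3.1.** *Fix $\lambda>0$. If $u$ is not quadratic, then $\mathcal B(\delta,\lambda)>0$ for all $\delta$. Moreover,*
$$\lim_{\delta\to0}\frac{\mathcal B}{\sqrt\delta}=\frac{|\zeta(0,1/\lambda)|}4,\qquad\text{and, if }\gamma=0,\qquad\lim_{\delta\to\infty}\sqrt\delta\,\mathcal B=\frac{|u''u'''-u'u''''|}{4(u'')^2}(0).$$

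**Remark 3.1.** For $\gamma=0$ the curve thus rises from zero and returns to zero. The last limit equals $1/4$ for the logistic loss. Positivity proves, for vanishing step-sizes, the $\sqrt d$ growth that [CPW26] observe numerically for Gaussian data. It also gives the exact tuning: the step-size $h=b/(\mathcal B\sqrt d)$ produces a bias converging to $b$.

To prove Theorem 3 we need the distance between two posterior means. For $|q|\le R_0R_\varepsilon$, let $(G_0,G_\varepsilon)$ be centered Gaussian, independent of $S$, with variances $R_0^2,R_\varepsilon^2$ and covariance $q$. Set
$$\Gamma(q)=\delta\,\mathbb E\big[\psi_0(\theta_0S+G_0,v_0)\,\psi_\varepsilon(\theta_\varepsilon S+G_\varepsilon,v_\varepsilon)\big].$$
By Cauchy–Schwarz, $|\Gamma|\le R_0R_\varepsilon$. Gaussian interpolation gives $\Gamma'=\delta\mathbb E[k_0k_\varepsilon]\in[0,1-\lambda v_0]$. Hence $\Gamma$ has a unique fixed point $q_\varepsilon$. The next lemma is proved in Appendix A.

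**Lemma 3.2.** *Under Assumption 2.1, for each sufficiently small $\varepsilon>0$,*
$$\frac{|m_\varepsilon-m|^2}d\to(\theta_\varepsilon-\theta_0)^2+R_0^2+R_\varepsilon^2-2q_\varepsilon\qquad\text{in probability.}$$

*Proof of Theorem 3.* With probability tending to one, $\|A\|_{\rm op}\le2+\sqrt\delta$. Also $\mathbb E\varrho^2=2N/d$. By Theorem 2 and Proposition 2.1, both ratios in the statement differ from $|\dot m|/(4\sqrt d)$ by at most
$$C\sqrt h+Cd^{-1/2}\big(1+\varrho+\sqrt K+hK\big)=o_{\mathbb P}(1).$$
It remains to show that $|\dot m|/\sqrt d\to4\mathcal B$.

Put $\bar q=R_0R_\varepsilon$. By (8) and the mean value theorem, there is $\tilde q\in[q_\varepsilon,\bar q]$ with
$$\delta\mathbb E[(\Psi_\varepsilon-\Psi_0)^2]-(R_\varepsilon-R_0)^2=2(\bar q-\Gamma(\bar q))=2(\bar q-q_\varepsilon)(1-\Gamma'(\tilde q)).$$
Hence $\bar q-q_\varepsilon=O(\varepsilon^2)$, and $1-\Gamma'(\tilde q)\to D$ as $\varepsilon\to0$. The limit in Lemma 3.2 is therefore
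$$(\theta_\varepsilon-\theta_0)^2+(R_\varepsilon-R_0)^2+2(\bar q-q_\varepsilon)=16\mathcal B^2\varepsilon^2+o(\varepsilon^2).$$
By Proposition 2.1, $|m_\varepsilon-m|/(\varepsilon\sqrt d)$ and $|\dot m|/\sqrt d$ differ by at most $C\varepsilon$ in $L^1$. We conclude by letting $d\to\infty$ and then $\varepsilon\to0$. ∎

We now let the prior become flat, and consider sequences $(\delta,\lambda)\to(\delta_0,0)$ with $\lambda>0$ and $0<\delta_0<\infty$. The following observation is used in both subsections.

**Remark 3.2.** If $(\theta,R,v)$ stays bounded along such a sequence, then so does $\mathcal B$. Indeed, every limit point solves (8) with $\lambda=0$. By Lemma 3.1(a), it has $D>0$ and an invertible Jacobian, so the derivatives in (11) stay bounded.

### 3.2 Logistic regression: the peak at $N=\delta_*d$

Define $\delta_*=\delta_*(\gamma)$ by
$$\frac1{\delta_*}=\min_{c\in\mathbb R}\mathbb E\big[(G+cS)_-^2\big].$$
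With probability tending to one, the data are linearly separable if $\delta<\delta_*$, and the maximum likelihood estimator exists if $\delta>\delta_*$ [CS20]. For $\gamma=0$ one recovers Cover's value $\delta_*=2$.

**Theorem 4.** *Let $u=-\log\sigma$ and $\gamma\ge0$, and let $(\delta,\lambda)\to(\delta_0,0)$. If $\delta_0\ne\delta_*$, then $\mathcal B(\delta,\lambda)$ stays bounded. If $\delta_0=\delta_*$, then $\mathcal B(\delta,\lambda)\to\infty$.*

**Remark 3.3.** Consequently, on any compact subinterval of $(0,\infty)$ containing $\delta_*$, the maximizers of $\mathcal B(\cdot,\lambda)$ converge to $\delta_*$ as $\lambda\to0$. This remains true if, as in [CPW26], one scales $h$ with $1/\beta$ or multiplies the bias by $\sqrt\alpha$, because here $\alpha=\lambda$ and $\beta\to\lambda+(1+\sqrt\delta)^2/4$. We do not determine the rate of divergence, and we do not prove unimodality for fixed $\lambda$.

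*Proof of Theorem 4.* Since $0\le u(t)-t_-\le\log2$, strong convexity shows that the mode of $\nu$ is within $\sqrt v$ of the minimizer of $t_-+(t-\omega)^2/2v$. The mean is within $\sqrt v$ of the mode. Hence
$$|\psi-\min(\omega_-,v)|\le2\sqrt v,\qquad\psi/v=\nu[\sigma(-t)]\in(0,1). \tag{12}$$
Let $r^2=\theta^2+R^2$. We pass to subsequences along which all ratios below converge, possibly to infinity. There are three cases. We show that they force $\delta_0>\delta_*$, $\delta_0<\delta_*$ and $\delta_0=\delta_*$ respectively, and we determine the behavior of $\mathcal B$ in each.

*Case 1: $r$ and $v$ are bounded.* Then $\mathcal B$ is bounded by Remark 3.2. The limiting solution has $\mathbb E[S\psi]=0$ and $\psi>0$. By (8) and (9), for every $c$,
$$R=-\delta_0\mathbb E[(G+cS)\psi]<\delta_0\mathbb E[(G+cS)_-\psi]\le R\big(\delta_0\mathbb E[(G+cS)_-^2]\big)^{1/2}.$$
Thus $\delta_0>\delta_*$.

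*Case 2: $v\to\infty$ and $r/\sqrt v$ is bounded.* Write $\omega/\sqrt v\to\bar\omega=\bar\theta S+\bar RG$, and let $\mathsf M(x)=\mathbb E[G\mid G>-x]$, so that $\mathsf M(x)>x_-$. As $\sigma(\sqrt v\,s)\to\mathbf 1_{s>0}$, dominated convergence and (12) give $\psi/\sqrt v\to\mathsf M(\bar\omega)$ in $L^2$. Then (8) yields
$$\bar R^2=\delta_0\mathbb E[\mathsf M(\bar\omega)^2]>\delta_0\mathbb E[\bar\omega_-^2].$$
So $\bar R>0$ and $\delta_0<\delta_*$. Since $\mathsf M(x)(x+\mathsf M(x))>0$, (9) shows that $\lambda v$ has a positive limit.

A log-concave density $f$ on $\mathbb R$ with mean $\bar t$ satisfies $|t-\bar t|f(t)\le C$, because in isotropic position it has a universal exponential bound. As $\int u''=1$, it follows that $|\zeta|\le C$. Hence $e_0,e_1,e_2$ are bounded. Using $R\asymp\sqrt v$, Lemma 3.1(c) gives
$$\dot\theta^2+\dot R^2+v\eta^2\le C\big(|\dot\theta|+|\dot R|+\sqrt v|\eta|\big).$$
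These three quantities are thus bounded, and by (10) so is $\mathbb E[\chi^2]$. Since $D>\lambda v$, $\mathcal B$ is bounded.

*Case 3: $r/\sqrt v\to\infty$.* Now write $\omega/r\to\bar\omega=\bar\theta S+\bar RG$. This variable has a positive density.

Suppose first that $v/r\to l<\infty$. We have $r\to\infty$ and $\mathrm{Var}_\nu(t)\le v=o(r^2)$. So by (12), the law of $t/r$ under $\nu$ concentrates at $\bar\omega+\min(\bar\omega_-,l)$. The ratio $\psi/v$ tends to $1$ where this point is negative, and to $0$ where it is positive. Hence
$$\mathbb E\Big[\frac\psi v\cdot\frac{\omega+\psi}r\Big]\to-\mathbb E[(\bar\omega+l)_-]<0,$$
which contradicts (9). Therefore $\sqrt v\ll r\ll v$, and $\psi/r\to\bar\omega_-$ in $L^2$. Now (9) gives $\lambda v\to0$, and (8) gives
$$\mathbb E[S\bar\omega_-]=0,\qquad\delta_0\mathbb E[\bar\omega_-^2]=\bar R^2.$$
So $\bar R>0$, and $\bar\theta/\bar R$ is a critical point of the convex function defining $\delta_*$. Thus $\delta_0=\delta_*$. Moreover, $\mathbb E[\bar\omega_-^2]=-\bar R\,\mathbb E[G\bar\omega_-]=\bar R^2\,\mathbb P(\bar\omega<0)$, so that $\delta_0\mathbb P(\bar\omega<0)=1$.

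It remains to prove that $\mathcal B$ diverges. Fix $(S,G)$ with $\bar\omega<0$, and put $p=|\omega|/v$. Then $p\to0$, $p^2v\to\infty$, and $\nu\propto\sigma(t)e^{-pt-t^2/2v}$. By dominated convergence, the normalizing constant is asymptotic to $1/p$, and $pt$ converges with all moments to a standard exponential variable. It follows that
$$k\to1,\qquad v\,\partial_v\psi=p\,\mathrm{Var}_\nu(t)+\frac{\mathrm{Cov}_\nu(t,t^2)}{2v}\sim\frac1p,\qquad\zeta=\nu[t]\nu[u'']-\nu[tu'']\to\int\sigma\sigma'=\frac12.$$
The first limit and $\delta_0\mathbb P(\bar\omega<0)=1$ imply $D\to0$.

Suppose that $\mathcal B$ is bounded along a subsequence. By (11), $\dot\theta$ and $\dot R$ are bounded, and $\dot\Psi-\dot R\psi/R\to0$ in $L^2$. Along a further subsequence this convergence is almost sure, and $\dot R\bar\theta/\bar R-\dot\theta$ has a limit $b$. The limits above then give
$$\frac12+bS+\frac{\eta v}{r|\bar\omega|}(1+o(1))\to0\qquad\text{a.s. on }\{\bar\omega<0\}.$$
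Thus the deterministic sequence $\eta v/r$ converges to $\bar\omega(\frac12+bS)$ for almost every $(S,G)$ in a half-plane. This is impossible, because that function is a nonconstant polynomial. ∎

### 3.3 Strongly convex losses: the peak at $N=d$

For a strongly convex loss, interpolation means solving $N$ linear equations, so the threshold is $\delta=1$. Here we can describe the peak completely. Under the probability measure proportional to $e^{-u}$, let $t$ have mean $t_0$ and variance $s^2$, and put
$$c_1=\mathrm{Cov}(t,u''(t)),\qquad c_2=\mathrm{Cov}\big((t-t_0)^2,u''(t)\big).$$

**Theorem 5.** *Let $u$ satisfy Assumption 2.1(1) with $\inf u''>0$, let $\gamma=0$, and let $(\delta,\lambda)\to(\delta_0,0)$. If $\delta_0>1$, then $\mathcal B$ stays bounded. If $\delta_0\le1$, then*
$$\mathcal B^2=\frac\delta{16\Lambda}\big[(c_1-y)^2+y^2+o(1)\big],\qquad\Lambda=\sqrt{(1-\delta)^2+4\lambda\delta s^2},\qquad y=\frac{\lambda\delta t_0c_2}{\Lambda^2}.$$

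**Remark 3.4.** For $\delta<1$ the limit is $\frac{c_1^2}{16}\cdot\frac\delta{1-\delta}$. The second factor is the variance of minimum-norm least squares with unit noise [HMRT22].

Since $y$ is bounded and $(c_1-y)^2+y^2\ge c_1^2/2$, we get $\mathcal B\asymp(|1-\delta|+\sqrt\lambda)^{-1/2}$ near $(1,0)$ whenever $c_1\neq0$. The peak then has height of order $\lambda^{-1/4}$ and width of order $\lambda^{1/2}$. Both $c_1\ne0$ and the asymmetry condition hold if, for example, $u'(0)>0$ and $u''$ is strictly increasing. These statements concern the bias without rescaling by $\sqrt\alpha$.

*Proof of Theorem 5.* Since $S$ is standard Gaussian, $\mathbb E[S\psi]=-\theta\,\mathbb E[k]$. So (8) forces $\theta_\varepsilon=0$.

Let $T(p,w,\varepsilon)$ be the mean of the measure proportional to $e^{-u_\varepsilon(t)+pt-wt^2/2}$, for bounded $w\ge0$. Subscripts on $T$ denote partial derivatives. These measures are uniformly strongly log-concave and log-smooth, so their central moments are bounded. Consequently,
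$$T_p\asymp1,\qquad T_{pp},\,T_\varepsilon,\,T_{p\varepsilon}=O(1),\qquad T,\,T_w,\,T_{pw}=O(1+|p|).$$
At the origin, $(T,T_p,T_\varepsilon,T_{p\varepsilon})=(t_0,s^2,-c_1,-c_2)$.

We evaluate these functions at $p=RG/v$ and $w=1/v$. Then $\psi=T-RG$ and $k=1-T_p/v$. Let $\Sigma=\mathbb E[T_p]$. In this proof we define $\Lambda$ and $y$ with $\Sigma$ in place of $s^2$, which is harmless because we will see that $\Sigma\to s^2$. By Gaussian integration by parts, (8) gives
$$\lambda v-\frac{\delta\Sigma}v=1-\delta,\qquad\Lambda=\lambda v+\frac{\delta\Sigma}v,\qquad R^2\Lambda=\delta\,\mathbb E[T^2]. \tag{13}$$

If $\delta_0>1$, then $v$ is bounded, and $k$ is bounded away from $0$ and $1$. Thus $\psi T\le C-c\omega^2$, and (9) bounds $R$. Remark 3.2 applies.

Let now $\delta_0\le1$. Then (13) gives $v\to\infty$ and $\Lambda\gtrsim1/v$. As $\mathbb E[T^2]\lesssim1+R^2/v^2$, it also gives
$$R^2\lesssim1/\Lambda,\qquad R/v\lesssim v^{-1/2}\lesssim\sqrt\Lambda. \tag{14}$$
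Hence $p\to0$, $\Sigma\to s^2$ and $\mathbb E[T^2]\to t_0^2$. Moreover, $D=\Lambda-\delta\mathbb E[T_p^2]/v^2\sim\Lambda$.

Put $b=16\mathcal B^2\ge\dot R^2$ and $Q=T_\varepsilon-\eta(pT_p+wT_w)$, so that $\dot\Psi=Q-\dot RGk$. Formula (11) reads
$$bD=\delta\mathbb E[Q^2]-2\delta\dot R\,\mathbb E[GkQ]+\delta\dot R^2\,\mathbb E[(G^2-1)k^2].$$
The last expectation is $o(1/v)$. We also have $\|Q+c_1\|_{L^2}=o(1+|\eta|)$ and, integrating by parts,
$$\mathbb E[GkQ]=-\frac Rv\big(c_2+\eta s^2+o(1+|\eta|)\big)+O\Big(\frac{1+|\eta|}v\Big).$$
Together with (14), these estimates give
$$(1+o(1))\,b\Lambda=\delta c_1^2+\frac{2\delta R\dot R}v(c_2+\eta s^2)+o(1+\eta^2). \tag{15}$$
In particular $b\Lambda\lesssim1+\eta^2$, so $\dot R/v=o(1+|\eta|)$. By the chain rule, $\dot\Sigma=-c_2+o(1+|\eta|)$.

Differentiating the first equation of (13) gives $\eta=\delta\dot\Sigma/(v\Lambda)$. Since $v\Lambda\ge\delta\Sigma$, we deduce that $\eta$ is bounded and that
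$$c_2+\eta s^2=c_2\lambda v/\Lambda+o(1).$$
Finally, $\dot\Lambda=2\lambda\delta\dot\Sigma/\Lambda$, and the total derivative of $T$ is $Q+T_p\dot RG/v\to-c_1$. Differentiating the last equation of (13) therefore gives
$$R\dot R\Lambda=\delta t_0(y-c_1)+o(1).$$
As $1/(v\Lambda)$ and $\lambda/\Lambda^2$ are bounded, the middle term on the right of (15) equals $2\delta y(y-c_1)+o(1)$. This proves the formula. ∎

## A Estimates for the random design

In this section, $\mathcal O(b)$ denotes a random quantity whose $L^p$-norm is at most $C_pb$ for every $p<\infty$, uniformly in $d$ and $t$. For example, $\|A\|_{\rm op}=\mathcal O(1)$.

We use Meyer's inequality [Nua06, Section 1.5]. For $z\sim\mathcal N(0,I_n)$, a $C^1$ map $f:\mathbb R^n\to\mathbb R^n$ and $1<p<\infty$,
$$\|\langle z,f(z)\rangle-\operatorname{div}f(z)\|_{L^p}\le C_p\big(\|f\|_{L^p}+\|\,\|\nabla f\|_{\rm F}\|_{L^p}\big), \tag{16}$$
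with $C_p$ independent of $n$.

*Proof of Lemma 2.1.* Take $i=1$, and let $V^-,F^-$ omit the first datum. Comparison with the LD for $\frac\lambda2|x|^2$ gives $|X_t|=\mathcal O(\sqrt d)$. The same holds for the LD $X^-$ associated with $V^-$. The latter is independent of $a_1$, so $\langle a_1,X^-_t\rangle=\mathcal O(1)$. By strong convexity,
$$|X_t-X^-_t|\le\int_0^te^{-\lambda(t-s)}|a_1|\,|u'(\langle a_1,X^-_s\rangle)|\,ds=\mathcal O(1).$$
Thus $\langle a_1,X_t\rangle=\mathcal O(1)$. Consequently,
$$\frac{\partial X_t}{\partial a_1}=-\int_0^tJ_{s,t}\big[u'(\langle a_1,X_s\rangle)I+u''(\langle a_1,X_s\rangle)\,a_1X_s^\top\big]ds$$
is the sum of a matrix of operator norm $\mathcal O(1)$ and a matrix of nuclear norm $\mathcal O(\sqrt d)$.

Define $Y$ by $Y_0=0$ and $\frac d{dt}Y_t=-\nabla^2V^-(X_t)Y_t-\nabla F^-(X_t)$, with propagator $J^-$. Then $|Y_t|=\mathcal O(\sqrt d)$, and $Y$ depends on $a_1$ only through $X$. Hence
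$$\frac{\partial Y_t}{\partial a_1}=-\int_0^tJ^-_{s,t}M^-_s\frac{\partial X_s}{\partial a_1}\,ds,$$
where $M^-_s$ is defined as $M_s$, with $Y$ in place of $\dot X$ and the sum restricted to $j\ge2$. We have
$$\|M^-_s\|_{\rm F}\le C\|A\|_{\rm op}^2\big(|AY_s|+\sqrt N\big)=\mathcal O(\sqrt d).$$
So $M_s^-$ has operator norm $\mathcal O(\sqrt d)$ and nuclear norm $\mathcal O(d)$. It follows that $\partial Y_t/\partial a_1$ has nuclear norm $\mathcal O(d)$.

Apply (16) in the variable $z_1$, conditionally on everything else, to the last $d-1$ coordinates of $Y_t/\sqrt d$. The Jacobian of this map has nuclear norm $\mathcal O(1)$, which bounds both its trace and its Frobenius norm. The first coordinate contributes at most $|S_1||Y_t|/\sqrt d$. Therefore $\langle a_1,Y_t\rangle=\mathcal O(1)$.

Finally, comparison with (7) gives
$$|\dot X_t-Y_t|\le C\int_0^te^{-\lambda(t-s)}|a_1|\big(1+|\langle a_1,Y_s\rangle|\big)ds=\mathcal O(1).$$
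Hence $\langle a_1,\dot X_t\rangle=\mathcal O(1)$. ∎

*Proof of Lemma 3.2.* Let $j,l\in\{0,\varepsilon\}$ and $t_i=\langle a_i,x\rangle$. Let $\Theta$ be the vector with entries
$$\hat\theta_j=\frac{(m_j)_1}{\sqrt d},\qquad\hat q_{jl}=\frac{\langle m_j,m_l\rangle}d-\hat\theta_j\hat\theta_l,\qquad\hat v_j=\frac{\operatorname{Tr}\mathrm{Cov}(\pi_j)}d.$$
We have $\Theta=\mathcal O(1)$, since $|m_j|\le|\nabla V_j(0)|/\lambda+\sqrt{d/\lambda}$ and $\hat v_j\le1/\lambda$. The identities $\pi_j[\nabla V_j]=0$ and $\pi_j[\langle x-m_j,\nabla V_j\rangle]=d$ give
$$\begin{aligned}\lambda\hat\theta_j&=-\frac1d\sum_iS_i\,\pi_j[u_j'(t_i)],\\ \lambda(\hat q_{jl}+\hat\theta_j\hat\theta_l)&=-\frac1d\sum_i\pi_j[u_j'(t_i)]\,\pi_l[t_i],\\1-\lambda\hat v_j&=\frac1d\sum_i\mathrm{Cov}_{\pi_j}(t_i,u_j'(t_i)).\end{aligned}\tag{17}$$

*Step 1: removing two data points.* A superscript $-$ now indicates that $a_1$ and $a_2$ are omitted. By independence, $\|t_i\|_{L^2(\pi_j^-)}=\mathcal O(1)$ for $i=1,2$. Then (3) gives $W_2(\pi_j^-,\pi_j)=\mathcal O(1)$. Hence $\Theta-\Theta^-\to0$ in probability, and $\|t_i\|_{L^2(\pi_j)}=\mathcal O(1)$. In particular, every summand in (17) is $\mathcal O(1)$.

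*Step 2: the law of $(t_1,t_2)$.* Put $\omega^i_j=\langle a_i,m_j^-\rangle$. Let $f$ be continuous with polynomial growth, and let $\bar f$ be its average under $\mathcal N((\omega_j^1,\omega_j^2),\hat v_j^-I_2)$. We claim that $\pi_j^-[f(t_1,t_2)]-\bar f\to0$ in $L^2$.

We use the second moment argument of [DF84]. For independent samples $x,x'$ from $\pi_j^-$, the squared $L^2$-norm is
$$\mathbb E\big[(f(t_1(x),t_2(x))-\bar f)(f(t_1(x'),t_2(x'))-\bar f)\big].$$
Integrate over $z_1,z_2$ first. The result is a continuous function, with polynomial growth, of $S_1,S_2,\hat v_j^-$ and of the first coordinates and inner products of
$$\frac{m_j^-}{\sqrt d},\qquad\frac{x-m_j^-}{\sqrt d},\qquad\frac{x'-m_j^-}{\sqrt d}.$$
It vanishes if the last two vectors have squared norm $\hat v^-_j$ and are orthogonal to each other, to $m_j^-$ and to the first axis. By the Poincaré inequality for $\pi_j^-$, these conditions hold up to $o_{\mathbb P}(1)$. All the arguments are $\mathcal O(1)$, so the claim follows.

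Now $\pi_j\propto e^{-u_j(t_1)-u_j(t_2)}\pi_j^-$. Apply the claim to the numerator and the denominator; the approximation of the denominator is bounded away from zero in probability. We find that, for $i=1,2$, the summands in (17) can be computed up to $o_{\mathbb P}(1)$ by giving $t_i$ the law $\nu_{\omega_j^i,\hat v_j^-}$ associated with $u_j$.

*Step 3: passing to the limit.* Given the other data, the vectors $(S_i,\omega^i_0,\omega^i_\varepsilon)$, $i=1,2$, are independent. Moreover $\omega_j^i=\hat\theta_j^-S_i+G_j^i$, where $(G^i_j)_j$ is centered Gaussian with covariance $(\hat q^-_{jl})$ and independent of $S_i$.

Let $f_i$ be the summands in one line of (17). Let $g(\Theta)$ be the expectation of their approximation from Step 2, computed with parameters $\Theta$ and with $S$ in place of $S_i$. This function is continuous with polynomial growth. Steps 1 and 2 and uniform integrability give
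$$\mathbb E[(f_1-g(\Theta))(f_2-g(\Theta))]\to0.$$
By exchangeability, $\frac1N\sum_if_i-g(\Theta)\to0$ in $L^2$.

Recall that $\nu[u']=-\psi/v$ and $\nu[t]=\omega+\psi$, and note that $\mathrm{Cov}_\nu(t,u')=k$. Every subsequential limit in law $(\theta_j,q_{jl},v_j)$ of $\Theta$ thus satisfies, almost surely,
$$\lambda v_j\theta_j=\delta\mathbb E[S\psi_j],\qquad\lambda v_j(q_{jl}+\theta_j\theta_l)=\delta\mathbb E[\psi_j\cdot(\omega_l+\psi_l)],\qquad1-\lambda v_j=\delta\mathbb E[k_j].$$
The last equation forces $v_j>0$. Since $\mathbb E[\psi_j\omega_l]=\theta_l\mathbb E[S\psi_j]-q_{jl}\mathbb E[k_j]$, the middle equation reduces to $q_{jl}=\delta\mathbb E[\psi_j\psi_l]$. For $j=l$ we obtain (8), and for $j\ne l$ we obtain the fixed point equation of $\Gamma$. Both have unique solutions, so $\Theta$ converges in probability and the lemma follows. ∎

## B Remaining omitted proofs

*Proof of Lemma 3.1.*

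*Step 1: a priori estimates.* The bound on $v$ follows from $k\le\bar\beta v$. Also $D=\lambda v+\delta\mathbb E[k(1-k)]>\lambda v$. The identities (9) follow from (8) and $\mathbb E[G\psi]=-R\,\mathbb E[k]$.

If $R=0$, then $\psi(\theta S,v)=0$ almost surely. As $\psi$ is strictly decreasing in $\omega$, this forces $\theta=0$ and $\psi(0,v)=0$, contrary to the asymmetry assumption.

Since $\psi$ decreases and $\omega+\psi$ increases in $\omega$, we have $\psi\cdot(\omega+\psi)\le\psi(0,v)^2+|\psi(0,v)||\omega|$. For fixed $\lambda>0$ we have $v\le1/\lambda$, so (9) gives
$$\lambda v(\theta^2+R^2)\le C\delta(1+|\theta|+R). \tag{18}$$

*Step 2: a stability inequality.* Move a solution of (8) with velocity $(\theta',R',\eta v)$, keeping the loss fixed, and denote the corresponding derivative by $\partial$. Let $\omega'=\theta'S+R'G$ and $\chi=\partial\psi$. Define the residuals $e_0,e_1,e_2$ of the linearized system by
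$$\delta\mathbb E[S\chi]=\lambda v(\theta'+\eta\theta)-e_0,\qquad\delta\mathbb E[\psi\chi]=R(R'-e_1),\qquad\lambda v\eta+\delta\,\partial\mathbb E[k]=e_2/R. \tag{19}$$
Differentiating $\mathbb E[G\psi]=-R\,\mathbb E[k]$ shows that the last relation is equivalent to
$$\delta\mathbb E[G\chi]=-R'(1-\lambda v)+\lambda vR\eta-e_2. \tag{20}$$
By Cauchy–Schwarz, $\delta\mathbb E[\chi^2]\ge(R'-e_1)^2$.

We now combine Bochner's identity with the Poincaré inequality, as in [CFM04]. Let $U$ be the potential of $\nu$, and set
$$f(t)=-\partial U=\frac{\omega'(t-\omega)}v+\frac{\eta(t-\omega)^2}{2v},\qquad\xi(t)=e^{U(t)}\int_t^\infty(f-\nu[f])\,e^{-U}.$$
The function $\xi$ has polynomial growth and solves $U'\xi-\xi'=f-\nu[f]$. For a polynomial $g$ we therefore have $\partial\nu[g]=\mathrm{Cov}_\nu(g,f)=\nu[\xi g']$. In particular,
$$\nu[\xi]=\chi+\omega',\qquad\mathrm{Cov}_\nu(\xi,t)=\tfrac12\partial\,\mathrm{Var}_\nu(t).$$
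Differentiating the equation for $\xi$ and integrating against $\xi$ gives $\nu[(\xi')^2+U''\xi^2]=\nu[\xi f']$. Multiply by $v$ and use $v\,\nu[(\xi')^2]\ge\mathrm{Var}_\nu(\xi)$ to obtain
$$(\chi+\omega')(\chi-\eta\psi)+\big[2\mathrm{Var}_\nu(\xi)-\eta\,\mathrm{Cov}_\nu(\xi,t)\big]+v\,\nu[u''\xi^2]\le0. \tag{21}$$
Since $\mathrm{Var}_\nu(\xi-\eta t/2)\ge0$, the bracket is at least
$$\eta\,\mathrm{Cov}_\nu(\xi,t)-\frac{\eta^2}2\mathrm{Var}_\nu(t)=-\frac{\eta v}2\,\partial k.$$
By (8), (9), (19) and (20),
$$\begin{aligned}\delta\mathbb E[(\chi+\omega')(\chi-\eta\psi)]&=\delta\mathbb E[\chi^2]-R'^2+\lambda v(\theta'^2+R'^2)-\theta'e_0-R'e_2+\eta Re_1,\\-\frac{\delta\eta v}2\,\partial\mathbb E[k]&=\frac{\lambda v^2\eta^2}2-\frac{\eta ve_2}{2R}.\end{aligned}$$
Averaging (21) thus gives (10), with $(\theta',R')$ in place of $(\dot\theta,\dot R)$ and with the additional term $\delta v\,\mathbb E\,\nu[u''\xi^2]$ on the left.

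If all residuals vanish, this additional term must be zero. As $u''>0$, we get $\xi=0$. Hence $f$ is constant, and $\theta'=R'=\eta=0$. The Jacobian is therefore invertible, which completes (a).

*Step 3: existence and uniqueness.* Fix $\lambda>0$. By Step 1, the solutions form a compact set when $\delta$ ranges over a compact subset of $(0,\infty)$. They are all nondegenerate, so their number is finite and does not depend on $\delta$.

To count them, let $\delta\to0$. By (8) and (18), every solution satisfies
$$(\theta,R/\sqrt\delta,v)\to\big(0,|\psi(0,1/\lambda)|,1/\lambda\big).$$
Divide the second equation by $\delta$. In these variables the system is smooth in $(\sqrt\delta,\varepsilon)$ near $(0,0)$, and its Jacobian at the limit is invertible. The implicit function theorem gives exactly one solution for small $\delta$, and hence for all $\delta$.

The bounds on $v$ and (18) are uniform in small $\varepsilon$. So all solutions for $u_\varepsilon$ approach the solution for $u$ as $\varepsilon\to0$, and the implicit function theorem proves (b). Finally, differentiating (8) and (9) in $\varepsilon$ shows that the velocity $(\dot\theta,\dot R,\dot v)$ has the residuals listed in (c). ∎

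*Proof of Proposition 3.1.* Suppose that $\mathcal B=0$. Then $\dot\theta=\dot R=0$ and $\dot\Psi=0$. Differentiating the first identity in (9) gives $\dot v=0$. Hence $\zeta=-v\,\partial_\omega\nu[u'']$ vanishes for all $\omega$, so $\nu_{\omega,v}[u'']$ is constant in $\omega$. By injectivity of the Laplace transform, $u''$ is constant.

As $\delta\to0$, the parametrization in Step 3 above gives $\dot\theta,\dot v=O(\delta)$ and $\dot R=O(\sqrt\delta)$. Thus $\dot\Psi\to\zeta(0,1/\lambda)$ in $L^2$ and $D\to1$. The first limit follows from (11).

Let now $\gamma=0$, so that $\theta_\varepsilon=0$. Put $\tilde R=\sqrt\delta R$ and $\tilde v=\delta v$. Then (8) becomes
$$\tilde R^2=\tilde v^2\,\mathbb E[(\psi/v)^2],\qquad\frac{\lambda\tilde v}\delta+\tilde v\,\mathbb E[k/v]=1.$$
This system is smooth in $(\delta^{-1/2},\varepsilon)$ near $(0,0)$. At $\delta=\infty$ it has the nondegenerate solution $\tilde v=1/u_\varepsilon''(0)$, $\tilde R=|u_\varepsilon'(0)|/u_\varepsilon''(0)$. By the implicit function theorem and uniqueness, $\dot R=O(\delta^{-1/2})$, $D\to1$, and
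$$\delta\dot\Psi\to-\frac d{d\varepsilon}\Big|_{\varepsilon=0}\frac{u_\varepsilon'(0)}{u_\varepsilon''(0)}\qquad\text{in }L^2.$$
Substituting into (11) gives the second limit. ∎
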